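\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathsf H}
\newcommand{\LL}{\mathsf L}
\newcommand{\ind}{\mathbf 1}

\title{Following One Seller:\\A Short Proof of Information Loss from Large Top-Rating Bonuses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A bonus for the top score can make ratings less useful. \citet{nguyen2026} shows this in a model where sellers pay to raise their scores, at costs that do not depend on quality once the honest score is given. The main theorem says that, above an explicit threshold, raising the bonus garbles the ratings along the smallest equilibrium and along the largest one, and that the value of ratings vanishes in all equilibria as the bonus grows. We give a short, self-contained proof of the whole theorem under its original assumptions. The idea is to follow the same seller as the bonus changes. Either its old score reveals its honest score, or it is already at the top and stays there. In neither case does its new score add information. The proof needs no computation of a garbling matrix, no tail estimates, and no covariance inequality. It also shows that one of the two terms in the original threshold can be dropped.
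\end{abstract}

\section{Introduction}
A platform that pays for five-star ratings gives sellers a reason to buy them. Buyers who know this will discount five stars, but they can no longer tell apart the sellers who have crowded into that score. \citet[Theorem~3]{nguyen2026} makes this loss precise. In that model, higher honest ratings are better news, manipulation is upward, and sellers with the same honest rating face the same cost distribution whatever their quality. Above an explicit threshold, a larger top bonus produces a Blackwell garbling of the earlier ratings, provided that smallest equilibria are compared with each other, or largest equilibria with each other. As the bonus grows without bound, the value of ratings tends to zero in all equilibria, although every score below the top keeps its honest meaning.

We prove this theorem by comparing what one seller does at two bonuses, rather than comparing two distributions of ratings. Give each seller a \emph{reservation return} $T$: the lowest return at the top for which it would give up its honest rating. Above the threshold, an equilibrium with top return $v$ sends the sellers with $T\leq v$ to the top and leaves everyone else in place. Since $T$ depends neither on the bonus nor on the equilibrium, all these equilibria are cutoff rules for one random variable.

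The conclusions can be read from this description. When $v$ rises, a seller who was at the top stays there, and a seller who was not has already revealed its honest rating. The new score therefore adds nothing to the old one, which is the Blackwell comparison. When $v\to\infty$, each seller eventually joins the top, which gives the limits. Finally, suppose that the top is cheaper to reach from better honest ratings. For large $v$, the sellers of a given cost type who reach it are then those with the best honest ratings, so the top remains better news than the prior.

\subsection{Related literature and contribution}
The model and the theorem are due to \citet{nguyen2026}, whose proof is the only earlier one known to us. That proof builds a garbling matrix from ratios of retention probabilities, verifies it for each quality, and uses it to define an auxiliary Markov chain. It obtains the limits from a tail bound and an error bound on the top posterior, and the side of convergence from a covariance identity for reweighted sequences. Our contribution is to replace these three separate calculations with the one description above. We also dispense with the lemma on choice intervals (Lemma~A.1 there), and we exclude intermediate scores by a dominance argument in which the private cost cancels.

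Several ingredients are retained from \citet{nguyen2026}: posteriors as averages of honest posteriors, the removal of inflow from the bottom of the scale upward, the scalar equilibrium equation, the eventual ordering of its cost cutoffs, and the uses of the intermediate value theorem and Jensen's inequality. Every step is proved below, and no result of that paper is assumed.

The other devices also have precedents. The reason that a new score adds nothing is an instance of the \emph{reveal-or-refine} relation of \citet{brooks2024}, with the honest rating as the state. Discarding an option that is beaten by an equally costly mixture of two others is known as LP-dominance in the knapsack literature \citep{sinha1979}. Written with reservation returns, the equilibrium equation has the form of the lemons equation of \citet{akerlof1970}, whose possible multiplicity was studied by \citet{wilson1980}. Comparisons of extremal solutions are treated in general by \citet{milgrom1994}. For the broader finding that high stakes can degrade manipulable signals, see \citet{frankel2019}.

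\subsection{Scope and organization}
We prove every assertion of Theorem~3 in \citet{nguyen2026}. That paper's separate results on uniqueness, rates of convergence, existence at small bonuses, and other reward schedules are neither used nor reproved. Section~\ref{sec:model} recalls the model, Section~\ref{sec:sorting} describes the equilibria, and Section~\ref{sec:information} states the information comparison. Appendix~\ref{app:proofs} contains the proofs.

\section{Model}\label{sec:model}
\subsection{Honest ratings and manipulation costs}
Number the ratings $1,\ldots,K$, where $K\geq2$. A randomly drawn seller has quality $\theta\in\{\HH,\LL\}$, with $\Pr(\HH)=\pi\in(0,1)$, and an honest rating $A$ that has full support under each quality. Put $f_a=\Pr(A=a)$ and $x_a=\Pr(\HH\mid A=a)$. The honest posterior $X=x_A$ has mean $\pi$.

\begin{assumption}[Honest information]\label{ass:honest}
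$x_1<\cdots<x_K$. Equivalently, the likelihood ratio of the honest rating is strictly increasing.
\end{assumption}

A seller with honest rating $a$ may display any $z\geq a$ by paying $\kappa C(a,z)$. Its cost type $\kappa>0$ is independent of $(\theta,A)$ and has distribution function $G$. For $a<K$, write $C_a=C(a,K)$.

\begin{assumption}[Manipulation technology]\label{ass:cost}
$C(a,z)$ is finite, vanishes at $z=a$, and is strictly increasing in $z$. The function $G$ is continuous, and $0<G(t)<1$ for all $t>0$.
\end{assumption}

\subsection{Demand, rewards, and equilibrium}
Let $\mu(z)$ be the buyers' belief in high quality at rating $z$, and let $\Delta\geq0$ be the top bonus. Displaying $z$ pays
\begin{equation}\label{eq:payoff}
 \Delta\ind_{\{z=K\}}+u(\mu(z))-\kappa C(a,z),
\end{equation}
where $u:[0,1]\to\R$ is continuous and strictly increasing. Write $u_a=u(x_a)$. In the notation of \citet{nguyen2026}, $u=\rho D$ and $x_a=\mu^0(z_a)$; we omit the constant reward $r_0$.

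\begin{definition}\label{def:equilibrium}
An equilibrium consists of a measurable rule $\zeta(a,\kappa)\geq a$ and beliefs $\mu$ with three properties. The rule maximizes \eqref{eq:payoff} at every $(a,\kappa)$. The displayed rating $Z=\zeta(A,\kappa)$ has full support under each quality.\footnote{This requirement is part of the original definition. It is also automatic: gross returns are bounded and $\kappa$ is not, so a positive fraction of sellers stays at every honest rating.} Beliefs are $\mu(z)=\Pr(\HH\mid Z=z)$.
\end{definition}

Independence of $\kappa$ gives $\Pr(\HH\mid A,\kappa)=X$. Thus, for every event $F$ of positive probability that is determined by $(A,\kappa)$,
\begin{equation}\label{eq:average}
 \Pr(\HH\mid F)=\E[X\mid F].
\end{equation}
Since $Z\geq A$, the posteriors generated by any rule with full support satisfy
\begin{equation}\label{eq:bounds}
 x_1\leq\mu(z)\leq x_z,\qquad\text{and }\mu(z)=x_z\text{ if no seller enters $z$ from below.}
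\end{equation}

\section{How a large bonus sorts sellers}\label{sec:sorting}
For $a<z<K$, let $\lambda_{az}=C(a,z)/C_a\in(0,1)$. A seller at $a$ who goes to the top with probability $\lambda_{az}$, and otherwise stays, has the same expected cost as one who goes to $z$. Define
\[
 \Lambda=\max_{a<z<K}\left\{u_a-u_1+\frac{u_z-u_a}{\lambda_{az}}\right\}\geq0,
\]
with $\Lambda=0$ if $K=2$. Rearranging shows that $\Delta>\Lambda$ implies
\begin{equation}\label{eq:chord}
 (1-\lambda_{az})u_a+\lambda_{az}(\Delta+u_1)>u_z\qquad(a<z<K).
\end{equation}
The lottery then beats $z$ even if the top carries the worst possible belief. The term in braces equals $u_z-u_1+(\lambda_{az}^{-1}-1)(u_z-u_a)$, so $\Lambda$ is the constant $\Lambda_K$ in equation~(B.1) of \citet{nguyen2026}.

Define the reservation return $T$ and, for each $v\in\R$, a rating $Z_v$ by
\[
 T=\begin{cases}u_A+\kappa C_A&\text{if }A<K,\\-\infty&\text{if }A=K,\end{cases}
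 \qquad\qquad
 Z_v=\begin{cases}K&\text{if }T\leq v,\\A&\text{if }T>v.\end{cases}
\]
A seller at $a<K$ joins the top exactly when $\kappa\leq t_a(v):=(v-u_a)/C_a$. Hence $Z_v$ has full support under each quality, and
\begin{equation}\label{eq:mass}
 \Pr(Z_v=a)=f_a[1-G(t_a(v))]\qquad(a<K).
\end{equation}
By \eqref{eq:average}, the posterior $M_v=\Pr(\HH\mid Z_v)$ equals $X$ below the top. At the top it equals
\[
 b(v)=\E[X\mid T\leq v]
 =\frac{f_Kx_K+\sum_{a<K}f_ax_aG(t_a(v))}{f_K+\sum_{a<K}f_aG(t_a(v))},
\]
which is continuous in $v$ and strictly larger than $x_1$.

\begin{lemma}[Equilibria are cutoff rules]\label{lem:cutoff}
Let $\Delta>\Lambda$. Up to null sets, the equilibrium ratings are exactly the $Z_v$ for which
\begin{equation}\label{eq:scalar}
 v-u(b(v))=\Delta.
\end{equation}
Every root of \eqref{eq:scalar} satisfies $v\geq\Delta+u_1>u_a$ for all $a<K$.
\end{lemma}

The function $b$ and equation~\eqref{eq:scalar} are those of \citet[Lemma~2]{nguyen2026}. Write $v_-(\Delta)$ and $v_+(\Delta)$ for the smallest and largest roots. They define the smallest and largest equilibria.

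\section{The decision value of the rating system}\label{sec:information}
A rating $Z'$ is a \emph{garbling} of $Z$ if a single stochastic matrix carries the distribution of $Z$ to that of $Z'$ under each quality \citep{blackwell1953}. For a continuous convex function $B:[0,1]\to\R$, the value of observing $Z$ is
\[
 I_B(Z)=\E\bigl[B(\Pr(\HH\mid Z))\bigr]-B(\pi).
\]
The cutoff rules are ordered whether or not they are equilibria.

\begin{lemma}[A higher cutoff adds no information]\label{lem:order}
If $v<w$, then $Z_w$ is a garbling of $Z_v$ and $I_B(Z_w)\leq I_B(Z_v)$. The inequality is strict if $B$ is strictly convex and $\Pr(Z_w=1)<\Pr(Z_v=1)$.
\end{lemma}

\begin{theorem}[Information loss; \citealp{nguyen2026}]\label{thm:main}
Let Assumptions~\ref{ass:honest} and~\ref{ass:cost} hold, and let $B$ be continuous and convex.
\begin{enumerate}[label=(\roman*)]
\item The roots $v_-$ and $v_+$ exist and are strictly increasing on $(\Lambda,\infty)$. Fix either selection and let $\Lambda<\Delta<\Delta'$. The equilibrium rating at $\Delta'$ is a garbling of the one at $\Delta$. Both $I_B$ and the mass of each rating below the top are weakly smaller at $\Delta'$.
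\item If $G$ is strictly increasing on $(0,\infty)$, each of these masses is strictly smaller at $\Delta'$. So is $I_B$ if, in addition, $B$ is strictly convex.
\item For $\Delta>\Lambda$, every equilibrium has $\mu(a)=x_a$ for all $a<K$. As $\Delta\to\infty$, uniformly over equilibria,
\[
 \Pr(Z=K)\to1,\qquad \mu(K)\to\pi,\qquad I_B(Z)\to0,\qquad
 \mu(K-1)-\mu(K)\to x_{K-1}-\pi.
\]
If $B$ is strictly convex, then $I_B(Z)>0$ in every equilibrium at every $\Delta\geq0$. If $C_a$ is strictly decreasing in $a$, then $\mu(K)>\pi$ in every equilibrium at all sufficiently large $\Delta$, so the last limit is approached from below.
\end{enumerate}
\end{theorem}

The original statement has $\max\{\Lambda,\,u(1)-u(0)\}$ in place of $\Lambda$, and is therefore contained in this one. The second term serves there to keep the cutoffs $t_a(v)$ positive, which Lemma~\ref{lem:cutoff} already guarantees. With two ratings, for instance, parts (i) and (ii) cover all positive bonuses.

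\section{Conclusion}
In this model, a top bonus above $\Lambda$ leaves each seller a choice between revealing its honest rating and joining one pool. Sellers join in the order of their reservation returns, and that order is the same at every such bonus. Equilibrium determines only how far along the order the pool extends. This is why the information comparison follows from a comparison of two numbers.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the equilibrium results}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:cutoff}}
Suppose that beliefs obey the bounds in \eqref{eq:bounds} and that $\mu(a)=x_a$. Then no $z$ with $a<z<K$ is optimal for a seller at $a$. Indeed, the lottery with weight $\lambda_{az}$ on $K$ and the rest on $a$ has the same expected cost as $z$. By \eqref{eq:chord}, its expected gross return exceeds $u_z\geq u(\mu(z))$. So either $a$ or $K$ is strictly better than $z$.

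In an equilibrium, suppose some seller moves up to a rating below $K$, and let $a$ be the lowest origin of such a move. Nobody enters $a$, so $\mu(a)=x_a$, contradicting the previous paragraph. Thus nobody makes such a move, and $\mu(a)=x_a$ for all $a<K$. With $v=\Delta+u(\mu(K))$, a seller at $a<K$ compares $u_a$ with $v-\kappa C_a$. Hence $Z=Z_v$ outside the null event $\{T=v\}$, and $\mu(K)=b(v)$ gives \eqref{eq:scalar}.

Conversely, let $v$ be a root and give buyers the posteriors of $Z_v$. These are honest below the top, so the first paragraph excludes all intermediate targets. The top returns $\Delta+u(b(v))=v$, so $Z_v$ selects the better of the remaining options. It is therefore an equilibrium.

Finally, $b(v)\geq x_1$ gives $v\geq\Delta+u_1>u_1$. For $1<z<K$, taking $a=1$ in \eqref{eq:chord} gives $u_z<u_1+\lambda_{1z}\Delta<u_1+\Delta$. \qed

\subsection*{Proof of Lemma~\ref{lem:order}}
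If $Z_v=K$, then $Z_w=K$ for certain. If $Z_v=a<K$, then $X=x_a$, so by \eqref{eq:average} the posterior remains $x_a$ whatever $Z_w$ turns out to be. In both cases,
\[
 \Pr(\HH\mid Z_v,Z_w)=M_v.
\]
Thus $\theta$ and $Z_w$ are independent given $Z_v$, and the conditional distribution of $Z_w$ given $Z_v$ is the required garbling. Conditioning the display on $Z_w$ gives $M_w=\E[M_v\mid Z_w]$, so $\E B(M_w)\leq\E B(M_v)$ by Jensen's inequality. If rating $1$ loses mass, that mass moves to the top. On $\{Z_w=K\}$, the variable $M_v$ then takes each of the distinct values $x_1$ and $b(v)$ with positive probability, and Jensen's inequality is strict for strictly convex $B$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (i): root ordering.}
The left side of \eqref{eq:scalar} is continuous and differs from $v$ by a bounded amount, so the roots form a nonempty compact set. By the intermediate value theorem, there is a root for $\Delta'$ strictly to the right of $v_+(\Delta)$, and a root for $\Delta$ strictly to the left of $v_-(\Delta')$. Both selections therefore increase strictly. The other claims follow from the two lemmas and \eqref{eq:mass}.

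\paragraph{Part (ii): strictness.}
By Lemma~\ref{lem:cutoff}, every $t_a(v)$ is positive at a root. Each mass in \eqref{eq:mass} therefore falls strictly, and the strict case of Lemma~\ref{lem:order} applies.

\paragraph{Part (iii): collapse.}
By Lemma~\ref{lem:cutoff}, every equilibrium at $\Delta>\Lambda$ is some $Z_v$ with $v\geq\Delta+u_1$. Its lower posteriors are honest, and any limit as $v\to\infty$ is a limit as $\Delta\to\infty$ that is uniform over equilibria. Since $T<\infty$, the events $\{T\leq v\}$ increase to the whole sample space. Hence $\Pr(Z_v=K)\to1$, $b(v)\to\E X=\pi$, and $M_v\to\pi$ pointwise. Bounded convergence gives $I_B(Z_v)\to0$, and the gap $x_{K-1}-b(v)$ tends to $x_{K-1}-\pi$.

\paragraph{Part (iii), continued: finite bonuses.}
In any equilibrium at any bonus, $\mu(Z)$ has mean $\pi$. By \eqref{eq:bounds}, it equals $x_1<\pi$ on $\{Z=1\}$, an event of positive probability. Jensen's inequality gives $I_B(Z)>0$ for strictly convex $B$.

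\paragraph{Part (iii), continued: the side of convergence.}
If $C_a$ is strictly decreasing, the slopes $1/C_a$ of the affine functions $t_a$ are strictly increasing in $a$. So $t_1(v)\leq\cdots\leq t_{K-1}(v)$ for all large $v$. Fix such a $v$ and condition on $\kappa$, which does not change the distribution of $A$. The event $\{T\leq v\}$ becomes an upper tail $\{A\geq k\}$ for some $k\leq K$. The mean of $X$ on this tail is $\pi$ if $k=1$ and exceeds $\pi$ otherwise. The second case occurs when $\kappa>t_1(v)$, which has positive probability. Averaging over $\kappa$ gives $\E[(X-\pi)\ind_{\{T\leq v\}}]>0$, that is, $b(v)>\pi$. \qed

\end{document}
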